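\documentclass[preprint,11pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{applemma}{Lemma}
\renewcommand{\theapplemma}{A.\arabic{applemma}}

\newcommand{\eps}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\ddt}{\tfrac{\mathrm d}{\mathrm dt}}

\begin{document}

\begin{frontmatter}

\title{The ICU capacity guarantee for bang-bang epidemic control:
counterexamples and a short proof under a corrected condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We revisit the main theorem of Berger (arXiv:2008.09426), which asserts that a two-threshold distancing policy keeps the number of symptomatic patients in a SIRASD model below the intensive care capacity. The theorem is false as stated: there are parameters which satisfy all of its hypotheses and for which no input respects the capacity. We give a short, self-contained proof of a corrected theorem. Global existence and finite switching hold under weaker hypotheses than before. The capacity guarantee holds if the population responds at a positive rate and the original feasibility conditions are replaced by one explicit inequality. Berger's numerical example satisfies this inequality.
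\end{abstract}

\end{frontmatter}

\section{Introduction}

A rule for imposing and lifting social distancing should rely on quantities that can be observed, and it should keep hospitals from being overrun. Berger~\cite{Berg} proposed such a rule for a model from~\cite{Mora}, adapting the bang-bang funnel controller of Liberzon and Trenn~\cite{LibeTren}. Distancing starts when the number of symptomatic patients reaches an upper threshold, and ends when it falls to a lower one. The main result, \cite[Thm.~4.1]{Berg}, states that under assumptions (A1)--(A5) the closed loop has a global bounded solution, switches finitely often on compact sets, and respects the capacity of the intensive care units (ICU).

Our aim was a simpler proof of this theorem. \emph{It cannot be proved at full strength, because its assertion about the capacity is false} (Theorem~\ref{Thm:counter}). Two constants appear to have been interchanged in~\cite{Berg}, but our counterexamples remain valid when this is undone. All references are to the arXiv text, whose hypotheses we reproduce below. We have not compared it with the journal version, and we know of no earlier correction or alternative proof.

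What we prove instead is Theorem~\ref{Thm:main}. It gives all the other assertions of the original theorem without (A3)--(A5), and it bounds the total number of switches. For a positive response rate it also bounds the peak number of patients, which gives the capacity guarantee under a new condition~(C). The proof uses only first-order differential inequalities. It avoids the second-derivative estimate, the lower bound on the final number of susceptibles and the Riccati argument of~\cite{Berg}, and it needs no existence theorem for switched systems.

The main tool is classical: it is the first integral of the SIR model~\cite{KermMcKe}, cut off at the epidemic threshold. Avram, Freddi and Goreac~\cite{AvraFred} use this function to describe the states from which an ICU constraint can be met. See also~\cite{MiclSpir}, and~\cite{BredDell} for a model with delay. G\"ortz and Krug~\cite{GoerKrug} bound epidemic peaks by combining the first integral with a weighted sum of asymptomatic and symptomatic cases. Lockdowns are counted through the depletion of susceptibles in~\cite{CaccDeMa}. From~\cite{Berg} we keep the idea of going back to the last threshold crossing, and the comparison in Lemma~\ref{Lem:sln}\,(ii), which we reprove. Our contribution consists of the counterexamples and an estimate that handles the gradual response, deaths and unequal removal rates together.

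\section{Epidemiological model and system class}

\subsection{Dynamics of the epidemic}

The compartments $S,I_A,I_S,R,D$ count the susceptible, asymptomatic, symptomatic, recovered and deceased individuals. With $a:=\alpha_S/(1-\rho)$, the model of~\cite{Berg} reads
\begin{equation}\label{eq:model}
\begin{aligned}
 \dot S&=-F, & \dot I_A&=(1-p)F-\alpha_AI_A, & \dot I_S&=pF-aI_S,\\
 \dot D&=\rho aI_S, & \dot R&=\alpha_AI_A+\alpha_SI_S, &
 F&:=\psi\,\frac{(\beta_AI_A+\beta_SI_S)S}{N-D}.
\end{aligned}
\end{equation}
Here $\beta_A,\beta_S$ are transmission rates, $\alpha_A,\alpha_S$ are recovery rates, $p$ is the symptomatic share of new cases and $\rho$ is the fatality of symptomatic cases. All six lie in $[0,1]$. Initial values carry the superscript~$0$. We always take $D^0=0$ and $N:=S^0+I_A^0+I_S^0+R^0$.

\subsection{Population response}

An \emph{input} is a measurable function $u:[0,\infty)\to\{0,1\}$, where the value~$1$ stands for distancing. It acts on the contact level $\psi$ through
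\begin{equation}\label{eq:psi}
 \dot\psi=\gamma_0(1-\psi)(1-u)+\gamma_1(K_\psi\bar\psi-\psi)u,\qquad \psi(0)=1,
\end{equation}
where $\gamma_0,\gamma_1,\bar\psi\in[0,1]$, $\gamma_K\ge0$ and
\[
 K_\psi:=1-(1-\bar K_\psi)\frac{I_A}{N-D},\qquad
 \bar K_\psi:=1-\gamma_K\frac{\rho\alpha_A}{1-\rho}.
\]
Solutions are understood in the sense of Carath\'eodory.

\subsection{Control objective}

For $n_{\rm ICU}$ beds and a tolerance $\xi\ge0$, the requirement is
\begin{equation}\label{eq:ICU}
 \forall\,t\ge0:\quad I_S(t)<\vp^+:=(1+\xi)n_{\rm ICU}.
\end{equation}

\subsection{System class}

Let $Z$ be the tuple of all parameters and initial values, and put
\[
 \tilde\beta:=p\beta_S+(1-p)\beta_A,\qquad k:=\bar K_\psi\bar\psi,\qquad
 \beta:=\frac{\tilde\beta}{(1-\rho p)N}.
\]
We write $Z\in\Sigma_0$ if
\begin{itemize}
\item[(B1)] $p>0$, $\rho<1$, $0<\alpha_A\le a$, $\bar K_\psi>0$ and $\tilde\beta\bar\psi>0$,
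\item[(B2)] $S^0,R^0,I_S^0>0$ and $pI_A^0\ge(1-p)I_S^0$.
\end{itemize}
Every system covered by~\cite[Thm.~4.1]{Berg} belongs to $\Sigma_0$. By Lemma~\ref{Lem:sln}, each input yields a global, bounded, non-negative solution with $k\le\psi\le1$.

We work with a weighted number of infected and an effective transmission rate,
\[
 J:=\frac{p(\beta_AI_A+\beta_SI_S)}{\tilde\beta},\qquad
 b:=\frac{\tilde\beta\psi S}{N-D}.
\]
Since $pF=bJ$ and $\alpha_A\le a$, the model gives
\begin{equation}\label{eq:red}
 p\dot S=-bJ,\qquad \dot I_S=bJ-aI_S,\qquad \dot J\le(b-\alpha_A)J.
\end{equation}
In particular, $S$ is non-increasing and
\begin{equation}\label{eq:budget}
 \ddt(I_S+pS)=-aI_S\le0.
\end{equation}
Parts (ii) and (iii) of Lemma~\ref{Lem:sln} give
\begin{equation}\label{eq:bounds}
 I_S\le J,\qquad \tilde\beta\psi S/N\le b\le\beta\psi S.
\end{equation}

\section{Controller design}\label{Sec:design}

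Given $\eps^-,\eps^+>0$ with $\eps^-<\eps:=\vp^+-\eps^+$, the controller of~\cite{Berg} is
\begin{equation}\label{eq:control}
 u(t)=\begin{cases}1,& I_S(t)\ge\eps,\\ 0,& I_S(t)\le\eps^-,\\ u(t-),&\text{otherwise,}\end{cases}
 \qquad u(0-)=0.
\end{equation}
Put $S_x:=N-R^0-x/p$. Lemma~\ref{Lem:sln} gives $I_A+I_S\ge I_S/p$ and $R\ge R^0$, so
\begin{equation}\label{eq:Seps}
 I_S(t)=\eps\quad\Longrightarrow\quad S(t)\le S_\eps.
\end{equation}

\subsection{The original conditions}

The hypotheses in~\cite{Berg} can be written in terms of
\begin{gather*}
 M_1:=k\tilde\beta\Big(1-\frac{R^0}{N}\Big)-\alpha_A,\qquad
 M_2:=\frac{(1+k)\tilde\beta}{pN}-\frac{\rho a}{N},\qquad x_*:=\frac{M_2}{M_1},\\
 m(x):=M_1x-M_2,\qquad
 q(x):=px\,\frac{(\beta_A\zeta+\beta_S)S_x/N+(\zeta+1)m(x)}{a+m(x)}.
\end{gather*}
Here $\zeta:=\max\{I_A^0/I_S^0,(1-p)\beta_S/B\}$, where $B$ is the larger root of
\[
 B^2+\Big((1-p)\beta_A-p\beta_S+\frac{(a-\alpha_A)N}{kS_{\min}}\Big)B=p(1-p)\beta_A\beta_S
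\]
and $S_{\min}$ is a positive constant whose value we will not need. Assumption (A1) is equivalent to (B1) together with $M_1>0$, and (A2) is (B2). The others are
\[
 \text{(A3)}\ \ \vp^+>\max\{x_*,q(x_*)\},\qquad
 \text{(A4)}\ \ \eps>x_*,\qquad
 \text{(A5)}\ \ q(\eps)<\vp^+.
\]
The capacity assertion of~\cite[Thm.~4.1]{Berg} is that (A1)--(A5) and $I_S^0\le\eps$ imply~\eqref{eq:ICU} under the control~\eqref{eq:control}.

We call this the \emph{printed reading}. The \emph{interchanged reading} is obtained by exchanging the definitions of $M_1$ and $M_2$. It is probably the intended one, since it reproduces a numerical value reported in~\cite{Berg}; see Section~\ref{Sec:example}.

We call $Z$ \emph{balanced} if $a=\alpha_A$, $pI_A^0=(1-p)I_S^0$ and $\beta_S>0$. In that case $B=p\beta_S$ and $\zeta=(1-p)/p$, so that in either reading
\begin{equation}\label{eq:q}
 q(x)=x\,\frac{\tilde\beta S_x/N+m(x)}{\alpha_A+m(x)}.
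\end{equation}

\subsection{The corrected condition}

For $\sigma>0$ define
\[
 H_\sigma(x):=\begin{cases}0,&x\le\sigma,\\ x-\sigma-\sigma\ln(x/\sigma),&x>\sigma.\end{cases}
\]
This function is $C^1$ and non-decreasing, with $H_\sigma'(x)=1-\min\{1,\sigma/x\}$ for $x>0$. Integrating the derivative gives
\begin{equation}\label{eq:H}
 \frac{(x-\sigma)^2}{2x}\le H_\sigma(x)\le\min\Big\{x-\sigma,\frac{(x-\sigma)^2}{2\sigma}\Big\}
 \qquad\text{for }x\ge\sigma.
\end{equation}
From now on, let $\sigma$ be the point of $[\alpha_A/\beta,\ \alpha_A/(\beta\bar\psi)]$ closest to $S_\eps$, and set
\[
 \lambda:=\beta\sigma-\alpha_A\ge0,\qquad
 \kappa:=\max\Big\{\frac{J(0)}{I_S^0},\ 1+\frac{a-\alpha_A}{(1-\rho p)k\alpha_A}\Big\}.
\]
For $\gamma_1>0$ we replace (A3)--(A5) and $M_1>0$ by
\begin{equation}\tag{C}
 P(\eps):=e^{\lambda/\gamma_1}\big(\kappa\eps+pH_\sigma(S_\eps)\big)<\vp^+.
\end{equation}
The exponential accounts for growth while the population adjusts, and $H_\sigma$ for growth that continues under full distancing. The factor $\kappa$ accounts for an unobserved surplus of asymptomatic cases. It equals~$1$ for balanced~$Z$.

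The same function also gives a lower bound for the peak.

\begin{proposition}\label{Prop:lower}
Let $Z\in\Sigma_0$ and consider an input for which $\psi(t)\ge\psi_*>0$ for all $t\ge0$. If $\tau\ge aN/(\tilde\beta\psi_*)$, then
\[
 \sup_{t\ge0}I_S(t)\ge I_S^0+pH_\tau(S^0).
\]
\end{proposition}

\begin{proof}
We may assume $S^0>\tau$. As long as $S\ge\tau$, we have $b\ge aS/\tau\ge a$ and $J\ge I_S$ by~\eqref{eq:bounds}. Hence $\dot I_S\ge0$ and
\[
 \ddt\big(I_S+pH_\tau(S)\big)=bJ\tau/S-aI_S\ge0.
\]
During this time the non-negative quantity $I_S+pS$ decreases at a rate of at least $aI_S^0$, by~\eqref{eq:budget}. So $S$ reaches $\tau$ in finite time, and at that time $I_S\ge I_S^0+pH_\tau(S^0)$.
\end{proof}

\section{Main results}

\subsection{Failure of the original conditions}

Our counterexamples are modifications of the \emph{Example City} of~\cite[Sec.~5]{Berg}, which has the data
\begin{equation}\label{eq:city}
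\begin{gathered}
 \beta_A=0.37,\quad\beta_S=0.43,\quad\alpha_A=0.1,\quad\alpha_S=0.085,\quad p=0.02,\\
 \rho=0.15,\quad\gamma_0=\gamma_1=\gamma_K=1,\quad\bar\psi=0.31,\quad \xi=0.1,\quad n_{\rm ICU}=40,\\
 S^0=89\,950,\quad I_A^0=49,\quad I_S^0=1,\quad R^0=10\,000.
\end{gathered}
\end{equation}
Thus $N=10^5$, $\vp^+=44$, $a=0.1$ and $\tilde\beta=0.3712$, and the tuple is balanced.

\begin{theorem}\label{Thm:counter}
Let $\eps^-=8$ and $\eps=10$, and modify~\eqref{eq:city} in one of the following two ways:
\[
 \text{\rm(a)}\quad\bar\psi=\tfrac12\ \text{ and }\ \gamma_K=\tfrac{68}{3};
 \qquad\qquad
 \text{\rm(b)}\quad\gamma_1=\tfrac1{100}.
\]
Then $I_S^0\le\eps$ and {\rm(A1)--(A5)} hold in both readings, but no input achieves~\eqref{eq:ICU}.
\end{theorem}

\begin{proof}
\emph{Step 1}: The hypotheses hold. With the printed definitions,
\[
\begin{array}{llll}
 \text{(a)} & \bar K_\psi=0.6, & M_1=2.24\cdot10^{-4}, & M_2=2.4113\cdot10^{-4},\\[1mm]
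 \text{(b)} & \bar K_\psi=\frac{167}{170}, & 1.7<10^{3}M_1<1.8, & 2.4<10^{4}M_2<2.5.
\end{array}
\]
So in both cases and both readings, (A1) and (A2) hold and $0<x_*<10$, which gives (A4). For $x\ge x_*$ we have $m(x)\ge0$ and $\tilde\beta S_x/N\le0.9\tilde\beta<3.4\,\alpha_A$. Thus $q(x)\le3.4\,x$ by~\eqref{eq:q}. Both $q(x_*)$ and $q(10)$ are therefore at most $34<44$, which gives (A3) and (A5).

For the rest of the proof, suppose that some input keeps $I_S<44$.

\emph{Step 2}: Case (a). By Lemma~\ref{Lem:sln} we have $I_A=49I_S<2156$ and $N-D\ge99\,700$, so $K_\psi>0.99$. By~\eqref{eq:psi}, $\dot\psi\ge0$ whenever $\psi\le0.49$, and hence $\psi\ge0.49$ throughout. Since $aN/(0.49\,\tilde\beta)<55\,000$, Proposition~\ref{Prop:lower} and~\eqref{eq:H} give the contradiction
\[
 \sup_{t\ge0}I_S(t)\ge0.02\cdot\frac{(89\,950-55\,000)^2}{2\cdot89\,950}>135.
\]

\emph{Step 3}: Case (b). For $t\le30$, equation~\eqref{eq:budget} gives
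\[
 pS(t)\ge1800-0.1\cdot44\cdot30-44=1624.
\]
Hence $S\ge0.8N$ and $b\ge0.29\,\psi$ on $[0,30]$. Moreover $\dot\psi\ge-0.01$, so $\int_0^{30}\psi\,\mathrm dt\ge25.5$. From $\dot I_S\ge(b-a)I_S$ we obtain the contradiction
\[
 I_S(30)\ge e^{0.29\cdot25.5-3}>e^4>44.\qedhere
\]
\end{proof}

For the printed reading, the single change $\bar\psi=\frac12$ in~\eqref{eq:city} already suffices. Then $0<x_*<1$ and $\psi\ge k>0.49$, so the same argument applies.

The error in~\cite{Berg} is in the estimate of $\ddot I_S$ in Step~4 of the proof. There a bracket is multiplied by $p\dot S<0$, so the bracket must be bounded from below. However, its term $-\tilde\beta\psi S/(N-D)$ is replaced by the larger term $-\tilde\beta kS/(N-D)$. In effect, the lowest possible contact level is assumed to be reached at once. This is why $\gamma_1$ does not occur in (A1)--(A5). In addition, the last line of that estimate passes from $M_2I_S-M_1$ to $M_1\eps-M_2$.

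\subsection{Feasibility of the control design}

\begin{theorem}\label{Thm:main}
Let $Z\in\Sigma_0$, $0<\eps^-<\eps$ and $I_S^0\le\eps$.
\begin{enumerate}
\item[\rm(i)] The closed loop \eqref{eq:model}, \eqref{eq:psi}, \eqref{eq:control} has a global, bounded, non-negative solution, and $u$ has at most $2+2pS^0/(\eps-\eps^-)$ jumps on $[0,\infty)$.
\item[\rm(ii)] If $\gamma_1>0$, then $I_S(t)\le P(\eps)$ for all $t\ge0$. In particular, {\rm(C)} implies~\eqref{eq:ICU}.
\end{enumerate}
\end{theorem}

\begin{proof}
Step~1 proves (i). Steps 2--4 show that $J\le P(\eps)$, which proves (ii) because $I_S\le J$.

\emph{Step 1}: Existence and switching. Apply $u=0$ until $I_S=\eps$, then $u=1$ until $I_S=\eps^-$, and repeat, taking $u$ right-continuous. The first phase is empty if $I_S^0=\eps$. By Lemma~\ref{Lem:sln}, each phase can be continued until its threshold is reached, or else forever. By~\eqref{eq:budget}, each rise of $I_S$ from $\eps^-$ to $\eps$ lowers $pS$ by at least $\eps-\eps^-$. Since $S$ is non-increasing and non-negative, there are at most $pS^0/(\eps-\eps^-)$ such rises. This bounds the number of jumps as claimed, and the last phase lasts forever. The resulting input satisfies~\eqref{eq:control}, and the solution is bounded and non-negative by Lemma~\ref{Lem:sln}.

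\emph{Step 2}: We show that $J\le\kappa I_S$ on $T:=\{t\ge0\mid\beta S(t)\ge\alpha_A\}$. This set is empty or a closed interval starting at~$0$. On $T$ we have $b\ge(1-\rho p)k\alpha_A$ by~\eqref{eq:bounds}. By~\eqref{eq:red} and the choice of $\kappa$, the function $E:=\kappa I_S-J$ satisfies $E(0)\ge0$ and
\[
 \dot E+aE\ge\big((\kappa-1)b-(a-\alpha_A)\big)J\ge0\qquad\text{on }T.
\]
Hence $E\ge0$ on $T$.

\emph{Step 3}: We show that $J(t_1)\le P(\eps)$ for $t_1\in T$. If $I_S(t_1)\le\eps$, this follows from Step~2. Otherwise let $t_0$ be the last time before $t_1$ with $I_S(t_0)=\eps$, so that $u=1$ on $[t_0,t_1]$. Put
\[
 y:=\beta\sigma\psi-\alpha_A,\qquad V:=J+pH_\sigma(S).
\]
Since $K_\psi\le1$ and $\beta\sigma\bar\psi\le\alpha_A$, equation~\eqref{eq:psi} gives $\dot y\le-\gamma_1y$ on $[t_0,t_1]$. Also $y(t_0)\le\lambda$. Therefore, by~\eqref{eq:red}, \eqref{eq:bounds} and $0\le J\le V$,
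\[
 \dot V\le\big(b\min\{1,\sigma/S\}-\alpha_A\big)J\le yJ\le\lambda e^{-\gamma_1(t-t_0)}V
 \qquad\text{on }[t_0,t_1].
\]
Integrating, and then using Step~2 and~\eqref{eq:Seps} at $t_0$, we get
\[
 J(t_1)\le V(t_1)\le e^{\lambda/\gamma_1}V(t_0)
 \le e^{\lambda/\gamma_1}\big(\kappa\eps+pH_\sigma(S_\eps)\big)=P(\eps).
\]

\emph{Step 4}: Outside $T$ we have $b\le\beta S<\alpha_A$, so $J$ is non-increasing there. It is thus bounded by its value at the right end of $T$ or, if $T$ is empty, by $J(0)\le\kappa\eps$. Both values are at most $P(\eps)$.
\end{proof}

The bound can be compared with the best possible one. Let $Z$ be balanced, $\rho=0$ and $\eps=I_S^0$. Then $S_\eps=S^0$, and $H_\sigma(S^0)=H_\tau(S^0)$ for $\tau=\alpha_A/(\beta\bar\psi)$. By Proposition~\ref{Prop:lower} with $\psi_*=\bar\psi$, \emph{every} input produces a peak of at least $e^{-\lambda/\gamma_1}P(\eps)$. In this case the bound is therefore optimal up to the factor $e^{\lambda/\gamma_1}$.

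For balanced systems without deaths and with a fast response, Theorem~\ref{Thm:main} also contains the original statement in its interchanged reading.

\begin{corollary}
Let $Z\in\Sigma_0$ be balanced, with $\rho=0$ and $\gamma_1\ge\alpha_A+\tilde\beta$, and let $I_S^0\le\eps<\vp^+$. Then {\rm(A4)} and {\rm(A5)} in the interchanged reading imply~{\rm(C)}.
\end{corollary}

\begin{proof}
Here $\kappa=1$, $k=\bar\psi$ and $\beta=\tilde\beta/N$. If $\beta S_\eps\le\alpha_A$, then $P(\eps)=\eps<\vp^+$. Otherwise $\delta:=S_\eps-\sigma\ge0$. By (A4),
\[
 m:=m(\eps)=\alpha_A-\bar\psi\beta S_\eps+\beta\eps/p>0.
\]
With $L:=\beta S_\eps+m$ we have $0<L\le\alpha_A+\tilde\beta\le\gamma_1$ and $q(\eps)=\eps L/(\alpha_A+m)$. If $\delta>0$, then $\alpha_A=\bar\psi\beta\sigma$, and~\eqref{eq:H} gives
\[
 (\alpha_A+m)H_\sigma(S_\eps)\le\alpha_A\delta^2/\sigma+m\delta=\beta\eps\delta/p.
\]
This also holds for $\delta=0$. Since $\alpha_A+m+\beta\delta=L-\lambda$, we conclude that
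\[
 P(\eps)\le e^{\lambda/L}\,\eps\,\frac{L-\lambda}{\alpha_A+m}
 =e^{\lambda/L}\Big(1-\frac\lambda L\Big)q(\eps)\le q(\eps)<\vp^+.\qedhere
\]
\end{proof}

\subsection{Robustness of the control design}

The robust capacity guarantee in~\cite[Sec.~4.2]{Berg} depends on the theorem refuted above. Under (C) it follows by continuity.

\begin{corollary}
Let $Z\in\Sigma_0$ with $\gamma_1>0$. Suppose that $0<\eps^-<\eps$, $I_S^0<\eps$ and {\rm(C)} hold. Then the controller with the same $(\eps^-,\eps^+)$ achieves~\eqref{eq:ICU} for all $\tilde Z\in\Sigma_0$ sufficiently close to~$Z$.
\end{corollary}

\begin{proof}
For fixed $\eps^+$, both $\eps$ and $P(\eps)$ depend continuously on $Z\in\Sigma_0$ where $\gamma_1>0$. The assumed strict inequalities therefore persist near $Z$, and Theorem~\ref{Thm:main} applies.
\end{proof}

\section{Numerical example}\label{Sec:example}

We return to the unmodified data~\eqref{eq:city}. The right-hand side of (A3) is about $0.47$ in the printed reading and about $23.9$ in the interchanged one. The latter is the value reported in~\cite{Berg}. The simulations there use $\eps=34$ and $\eps^-\in\{8,20\}$. By~\eqref{eq:q}, $q(34)$ is about $83$ and $107$ in the two readings, so these thresholds violate (A5) in both.

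They do satisfy (C). For $1\le\eps\le34$ we have $\kappa=1$, $S_\eps=90\,000-50\eps$ and
\[
 \sigma=\frac{\alpha_A}{\beta\bar\psi}\in(86\,640,\ 86\,642),\qquad
 \lambda=\frac{0.069}{0.31}<\ln1.25.
\]
Hence~\eqref{eq:H} yields
\[
 P(\eps)\le1.25\Big(\eps+\frac{(3360-50\eps)^2}{8.6\cdot10^6}\Big).
\]
The right-hand side is convex in $\eps$ and less than $43$ at $\eps=1$ and at $\eps=34$. So $I_S(t)<43<\vp^+$ for all $t\ge0$, for every $\eps\in[1,34]$ and every $\eps^-\in(0,\eps)$. This proves the capacity bound that was observed in the simulations of~\cite{Berg}.

\section{Conclusion}

Assumptions (A1)--(A5) of~\cite{Berg} do not guarantee the ICU capacity, because they control neither how fast the contact level falls nor how low it actually gets. For systems in $\Sigma_0$ with $\gamma_1>0$ and $I_S^0\le\eps$, the same controller does respect the capacity under~(C). This condition is only sufficient, and we do not claim that it covers every case in which the original conclusion happens to hold. In particular, the factor $\kappa$ may be conservative when $a$ is much larger than~$\alpha_A$.

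\appendix

\section{Properties of solutions}

\begin{applemma}\label{Lem:sln}
For $Z\in\Sigma_0$ and any input, the system \eqref{eq:model}, \eqref{eq:psi} has a unique solution on $[0,\infty)$. At all times,
\begin{enumerate}
\item[\rm(i)] $S,I_S>0$, $I_A,D\ge0$, $R\ge R^0$, $S+I_A+I_S+R+D=N$, $\bar K_\psi\le K_\psi\le1$ and $k\le\psi\le1$;
\item[\rm(ii)] $pI_A\ge(1-p)I_S$, with equality if $Z$ is balanced;
\item[\rm(iii)] $D\le\rho pN$.
\end{enumerate}
\end{applemma}

\begin{proof}
On the open set $\Omega:=\{D<N,\ \psi>0\}$ the right-hand side is smooth in the state and affine in $u$. So there is a unique maximal solution in~$\Omega$. Along it, $S$ solves a homogeneous linear equation, whence $S>0$. The pair $(I_A,I_S)$ then solves a linear system with non-negative off-diagonal coefficients, and so stays non-negative. Consequently $R$ and $D$ are non-decreasing, and $\dot I_S\ge-aI_S$ gives $I_S>0$.

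The five derivatives in~\eqref{eq:model} sum to zero. Thus $N-D\ge I_A+R^0$ and $\bar K_\psi\le K_\psi\le1$. By~\eqref{eq:psi}, $\dot\psi\ge0$ when $\psi\le k$ and $\dot\psi\le0$ when $\psi\ge1$, so $k\le\psi\le1$. The solution therefore stays in a compact subset of $\Omega$ and is global. This proves~(i).

For (ii), the function $z:=pI_A-(1-p)I_S$ satisfies $z(0)\ge0$ and
\[
 \dot z+\alpha_Az=(1-p)(a-\alpha_A)I_S\ge0,
\]
with equality in both places if $Z$ is balanced.

For (iii), $D+\rho(I_S+pS)$ is constant by~\eqref{eq:model}, and $I_S^0\le p(I_A^0+I_S^0)$ by (B2). Hence $D\le\rho(I_S^0+pS^0)\le\rho pN$.
\end{proof}

\end{document}
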